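\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NW}{\mathrm{NW}}
\allowdisplaybreaks

\title{\bf Four Agents Are Needed to Characterize Maximum Nash Welfare\\ Among Welfarist Rules on Normalized Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the allocation of indivisible goods when utilities are additive, all agents have the same total value for the goods, and every agent can receive positive utility.
With at least four agents, we show that a strictly increasing welfarist rule guaranteeing envy-freeness up to any fixed number of goods must maximize Nash welfare.
With three agents, which suffice in the known characterization for additive welfarist rules, we construct a strictly increasing welfarist rule that guarantees envy-freeness up to one good but no constant fraction of the maximum Nash welfare.
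If the common total is fixed in advance, such a rule exists for every number of agents from three onward.
\end{abstract}

\section{Introduction} \label{sec:intro}

When indivisible goods are divided in practice, the participants are often asked to report their values on a common scale.
The website Spliddit, for example, has each user distribute the same number of points over the goods.
The resulting profiles are \emph{normalized}: all agents have the same value for the entire set of goods.
Spliddit then applies the \emph{maximum Nash welfare (MNW)} rule, which maximizes the product of the agents' utilities.

\citet{CaragiannisKuMo19} proved that MNW guarantees \emph{envy-freeness up to one good (EF1)}, and several converses are known under regularity assumptions on the welfare function.
\citet{Suksompong23} showed that no other \emph{additive welfarist rule} guarantees EF1, and \citet{YuenSu23} extended this to all \emph{welfarist rules}, that is, to rules maximizing some function of the agents' utilities.
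\citet{CelineSuTe26} weakened EF1 to envy-freeness up to $k$ goods (EF$k$) or proportionality up to $k$ goods, for any fixed $k$.
All three proofs exploit differences in scale between agents, which normalization removes.
Indeed, on normalized profiles with two agents, every $p$-mean rule with $p\le 0$ guarantees EF1 \citep{EckartPsVe24}.
With three or more agents, however, \citet[Theorem~3.15]{CelineSuYu26} showed that MNW is again the only additive welfarist rule with this guarantee, generalizing a result of \citet{EckartPsVe24} on $p$-means.
Does the step from additive welfarist rules to all welfarist rules survive normalization?

In this note, we show that it does precisely when there are at least four agents.
As in the earlier characterizations, utilities are additive, welfare functions are strictly increasing on positive vectors, and we consider only profiles in which all agents can receive positive utility.
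Our results for $n$ agents are as follows.
\begin{itemize}
\item For $n\ge4$ and any $k$, a welfarist rule that guarantees EF$k$ on all normalized profiles chooses only MNW allocations (Theorem~\ref{thm:four}). Unlike the results of \citet{YuenSu23} and \citet{CelineSuTe26}, this requires no continuity.
\item For $n=3$, some welfarist rule guarantees EF1 on all normalized profiles, yet does not guarantee any constant fraction of the maximum Nash welfare on them (Theorem~\ref{thm:three}). Its welfare function is continuous, symmetric, and homogeneous.
\item If the common total is fixed to be $1$, then for every $n\ge3$, some continuous and symmetric welfare function guarantees EF1 but no constant fraction of the maximum Nash welfare (Theorem~\ref{thm:unit}).
\end{itemize}
Hence, neither the bound of four agents nor the freedom to vary the total can be dropped from the first result, even if its conclusion is weakened to an approximation.

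\section{Preliminaries} \label{sec:prelim}

A \emph{profile} consists of a set of agents $N=\{1,\dots,n\}$, a finite set of goods $G$, and an additive utility function $u_i:2^G\to\mathbb{R}_{\ge0}$ for each $i\in N$.
It is \emph{normalized} if there is a number $T>0$, called its \emph{total}, such that $u_i(G)=T$ for all $i$; it is a \emph{unit} profile if $T=1$.
An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions $G$ among the agents, and its \emph{utility vector} is $(u_1(A_1),\dots,u_n(A_n))$.
A vector is \emph{positive} if all of its coordinates are, and a profile is \emph{positive-admitting} if some allocation has a positive utility vector.

An allocation $A$ is \emph{EF$k$} if for all $i,j\in N$, some $G'\subseteq A_j$ with $|G'|\le k$ satisfies $u_i(A_i)\ge u_i(A_j\setminus G')$.
If this fails for the pair $i,j$ with $k=1$, we say that $i$ \emph{strongly envies} $j$.

A \emph{welfare function} is a non-decreasing function $f:[0,\infty)^n\to[-\infty,\infty)$.
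The \emph{welfarist rule with function $f$} can choose any allocation whose utility vector maximizes $f$; we call these allocations \emph{$f$-optimal}.
We say that $f$ \emph{guarantees EF1} on a class of profiles if every $f$-optimal allocation of every positive-admitting profile in the class is EF1.
``Strictly increasing'' means strictly increasing in each coordinate, and $f$ is \emph{homogeneous} if $f(\lambda x)=\lambda f(x)$ for all $\lambda>0$.

We write $\Pi(x):=x_1x_2\cdots x_n$, and let $\NW(x):=\Pi(x)^{1/n}$ be the \emph{Nash welfare}.
The only external result that our proofs use is that $\NW$ guarantees EF1 on all profiles \citep{CaragiannisKuMo19}.
Finally, $f$ is \emph{far from MNW} if for every $\epsilon>0$, there is a positive-admitting unit profile in which every $f$-optimal allocation has at most $\epsilon$ times the maximum Nash welfare.

\section{The Results} \label{sec:results}

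\subsection{Four or More Agents}

We begin with four lemmas on the level sets of a fair welfare function.

A \emph{mixed profile} has finitely many indivisible goods and one divisible good $D$, a fraction $t$ of which is worth $t\cdot u_i(D)$ to agent $i$.
Consider an allocation of such a profile that gives each agent $j$ a fraction $t_j$ of $D$.
We call it \emph{fair} if for all $i,j\in N$, the utility of agent $i$ is at least $t_j\cdot u_i(D)$.
A set $K\subseteq[0,\infty)^n$ is \emph{stable} if it is closed, upward closed, and has the following property: whenever a normalized mixed profile has an allocation with utility vector in $K$, it also has a fair allocation with utility vector in $K$.

The first lemma follows by cutting $D$ into many identical goods.
Similar limiting arguments appear in the work of \citet[Lemma~1]{EckartPsVe24} and \citet{CelineSuTe26}.

\begin{lemma} \label{lem:stable}
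Let $k\ge1$, and let $f$ be a welfare function such that every positive-admitting normalized profile has an $f$-optimal allocation that is EF$k$.
Then, for every $\alpha\in[-\infty,\infty)$, the closure $K$ of $U:=\{z : f(z)\ge\alpha\}$ is stable.
\end{lemma}

\begin{proof}
Since $U$ is upward closed, so is $K$.
Consider a normalized mixed profile with total $T$, and an allocation with fractions $t_1,\dots,t_n$ and utility vector $z\in K$.
For a positive integer $d$, cut $D$ into $d$ identical goods, and add for each agent an extra good worth $2T/d$ to her and $0$ to the others.
This profile is normalized and positive-admitting.
If each agent $i$ keeps her indivisible goods and receives her extra good and at least $\lfloor t_id\rfloor$ pieces of $D$, her utility exceeds $z_i$.
The resulting utility vector therefore dominates a point of $U$, so it belongs to $U$.

It follows that some EF$k$ allocation has utility vector $z^d\in U$.
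If $t^d_j$ is the fraction of the pieces that it gives to agent $j$, then $z_i^d\ge(t_j^d-k/d)\,u_i(D)$ for all $i,j$.
Let $d\to\infty$ along a subsequence on which the original indivisible goods are allocated in the same way and the fractions converge.
The limit is a fair allocation of the mixed profile with utility vector in $K$.
\end{proof}

In the next two lemmas, $K$ is a stable set and $M>0$ is such that $K_M:=K\cap[0,M]^n$ is nonempty and contains only positive vectors.
By compactness, we may define
\[
P:=\min_{z\in K_M}\Pi(z)>0,\qquad Z:=\{z\in K_M:\Pi(z)=P\},\qquad \eta:=\frac{P}{4M^{n-1}}.
\]
Every coordinate of every vector in $K_M$ is then at least $4\eta$.

We show that within $Z$, one agent can be raised at the expense of another, provided that the remaining agents are rich enough to absorb the value needed for normalization.
Like \citet{CelineSuTe26}, we use small steps along tangents to the level sets of $\Pi$.
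Working with minimizers of $\Pi$ is what allows us to control the remaining agents.

\begin{lemma} \label{lem:transfer}
Fix $n\ge4$. Let $y\in Z$, let $i,j\in N$ be distinct, and define
\[
S:=\sum_{\ell\in N\setminus\{i,j\}}y_\ell,\qquad T:=\min\{M,\,S+\eta\}.
\]
If $y_j\le T$ and $y_i\le x\le T/2$, then replacing $(y_i,y_j)$ by $(x,\,y_iy_j/x)$ in $y$ yields a vector in $Z$.
\end{lemma}

\begin{proof}
Since $Z$ is closed, we may assume that $y_i<x<T/2$.
Let $W:=N\setminus\{i,j\}$ and $Q:=y_iy_j$.
Let $\Lambda$ be the compact set of pairs $(a,b)\in[0,T]^2$ such that replacing $(y_i,y_j)$ by $(a,b)$ in $y$ yields a vector in $K$.
Then $(y_i,y_j)\in\Lambda$, and $ab\ge Q$ on $\Lambda$ by the definition of $P$.
We need to show that $(x,Q/x)\in\Lambda$.

Let $\tau>0$ be small, and choose $(a,b)\in\Lambda$ that minimizes $a^{1-2\tau}b$ subject to $y_i\le a\le x$.
Comparing it with $(y_i,y_j)$, we get
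\begin{align} \label{eq:near}
Q\le ab\le\omega Q,\qquad\text{where }\omega:=(x/y_i)^{2\tau}\to1\text{ as }\tau\to0.
\end{align}
Consider a mixed profile with total $T$ whose goods are $D$ and $h_\ell$ for $\ell\in W\cup\{i\}$.
Unspecified values are $0$.
\begin{itemize}
\item Agent $i$ values $h_i$ at $a$ and $D$ at $(1+2\tau)a$, and agent $j$ values $D$ at $b$. Each of them puts her remaining value, which is nonnegative for small $\tau$, on some $h_\ell$ with $\ell\in W$.
\item Each agent $p\in W$ values $h_p$ at $y_p\le T$, values $h_i$ at $\min\{2\eta,T-y_p\}$, and values $h_\ell$ at $\rho_py_\ell$ for $\ell\in W\setminus\{p\}$, where $\rho_p\ge0$ is chosen to make her total $T$.
\end{itemize}
Since $\rho_p(S-y_p)=\max\{0,T-y_p-2\eta\}\le S-y_p-\eta$, we have $\rho_p\le\rho:=1-\eta/S<1$.
Note that $\rho$ does not depend on $\tau$.

Giving each $h_\ell$ to agent $\ell$ and $D$ to agent $j$ yields a utility vector in $K$.
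Hence, some fair allocation has utility vector $z\in K$, and $z\in K_M$ because $T\le M$.
As $z_p\ge4\eta$, every $p\in W$ receives a good $h_\ell$ with $\ell\in W$.
Each $p\in W$ therefore receives exactly one such good $h_{\pi(p)}$, where $\pi$ is a permutation of $W$, while $i$ and $j$ receive none.
Agent $p$ values $h_{\pi(p)}$ at no more than $y_{\pi(p)}$, and values $h_i$ at no more than $2\eta\le y_{\pi(p)}/2$.

Let $1-t$ be the fraction of $D$ given to agent $j$, so that $z_j=(1-t)b$, and let $s:=(1+2\tau)t$.
If agent $i$ does not receive $h_i$, then $z_iz_j\le(1+2\tau)t(1-t)ab\le(1+2\tau)ab/4$.
This gives $\Pi(z)\le\frac32\cdot\frac14(1+2\tau)\omega P<P$ for small $\tau$, which is impossible.
Thus, agent $i$ receives $h_i$.
Define $a':=(1+s)a\ge z_i$ and $b':=z_j$.
Then
\begin{align} \label{eq:tangent}
\frac{a'b'}{ab}=\frac{(1+s)(1+2\tau-s)}{1+2\tau}=1+\frac{\tau^2-(s-\tau)^2}{1+2\tau}\le1+\tau^2.
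\end{align}
If $\pi$ is not the identity, then $\Pi(z)\le\rho(1+\tau^2)\omega P<P$ for small $\tau$, which is again impossible.
So $z_p=y_p$ for all $p\in W$.
Since $K$ is upward closed and $a'\le(2+2\tau)a\le T$, we conclude that $(a',b')\in\Lambda$.

Fairness gives $(1+s)a\ge(1-t)(1+2\tau)a=(1+2\tau-s)a$, that is, $s\ge\tau$.
By \eqref{eq:tangent},
\[
\frac{(a')^{1-2\tau}b'}{a^{1-2\tau}b}\le\frac{1+\tau^2}{(1+\tau)^{2\tau}}<1
\]
for small $\tau$.
The choice of $(a,b)$ then forces $a\le x<a'=(1+s)a$.

Finally, let $\tau\to0$.
Since $a'b'\ge Q$, the ratio in \eqref{eq:tangent} is at least $1/\omega$, which tends to $1$.
Hence $s\to0$, and so $a\to x$.
By \eqref{eq:near}, we have $b\to Q/x$, and the lemma follows because $\Lambda$ is closed.
\end{proof}

The following lemma is where the fourth agent matters: it ensures that $S$ has at least two terms.

\begin{lemma} \label{lem:fill}
Fix $n\ge4$. If $P<(M/2)^n$, then $Z$ contains every $z\in(0,M/2]^n$ with $\Pi(z)=P$.
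\end{lemma}

\begin{proof}
Let $\mu:=M/2$.
In each application of Lemma~\ref{lem:transfer}, $S$ and $T$ refer to the current vector and pair of agents.

Choose $y\in Z$ whose smallest coordinate is as small as possible, and let $y_j\le y_i$ be its two smallest coordinates.
Since $n\ge4$, we have $S\ge2y_i$.
If $y_i<\mu$, then $T>2y_i\ge y_j$, so we can raise $i$ at the expense of $j$, contradicting the choice of $y$.
Thus, $y_\ell\ge\mu$ for all $\ell\ne j$.

Observe that $T=M$ whenever all agents outside the pair have at least $\mu$.
For each $\ell\ne j$ in turn, we can therefore lower $\ell$ to $\mu$ by raising $j$, whose new coordinate is at most $P/\mu^{n-1}<\mu=T/2$.
This shows that $v^j\in Z$, where $v^j$ has $P/\mu^{n-1}$ in coordinate $j$ and $\mu$ elsewhere.
Raising $j$ to $\mu$ at the expense of another agent, we see that $v^w\in Z$ for every $w\in N$.

Now let $z$ be as in the statement, and let $z_w$ be its smallest coordinate.
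For $\lambda\in[z_w,\mu]$, let $z^\lambda$ be the vector with $z_\ell^\lambda=\max\{z_\ell,\lambda\}$ for $\ell\ne w$ and $\Pi(z^\lambda)=P$.
We have $z^\mu=v^w\in Z$ and $z^{z_w}=z$.
It thus suffices to show that $z^\lambda\in Z$ implies $z^{\lambda'}\in Z$ for $\lambda':=\max\{\lambda/2,z_w\}$.
To this end, take the agents $\ell\ne w$ with $z_\ell<\lambda$ one at a time, and lower $\ell$ from $\lambda$ to $\max\{z_\ell,\lambda'\}$ by raising $w$.
At each step, $S\ge2\lambda'$ and $M\ge2\lambda'$, so $T\ge2\lambda'\ge\lambda$.
The new coordinate of $w$ is at most $z_w\le\lambda'\le T/2$.
Hence, Lemma~\ref{lem:transfer} applies at every step.
\end{proof}

Next, we deal with vectors that are not positive.

\begin{lemma} \label{lem:zero}
Fix $n\ge4$. If a stable set $K$ contains a vector with a zero coordinate, then $K=[0,\infty)^n$.
\end{lemma}

\begin{proof}
We need to show that $K$ contains the origin.
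The union of the images of $K$ under all permutations of coordinates is stable, and contains the origin only if $K$ does.
We may therefore assume that $K$ is symmetric.
We first prove the following claim:
\begin{align} \label{eq:claim}
\text{if $K\cap[0,T]^n$ contains a vector with a zero coordinate, then $(T,0,\dots,0)\in K$.}
\end{align}
The hypothesis gives $(T,0,T,\dots,T)\in K$.
Since $K$ is closed and symmetric, it suffices to show that whenever $(T,0,y_3,\dots,y_n)\in K$ with $y_3,\dots,y_n\in[0,T]$, the vector $y':=(T,0,y_3/2,y_4,\dots,y_n)$ is also in $K$.

For $\epsilon>0$, consider a mixed profile with total $T+\epsilon$ and goods $D,h,h_4,\dots,h_n$.
Agents $1$ and $2$ value $D$ at $\epsilon$, agent $3$ values $D$ at $y_3$, each agent $\ell\ge4$ values $h_\ell$ at $y_\ell$, and every agent puts her remaining value on $h$.
The vector $(T,0,y_3,\dots,y_n)$ is attainable, so some fair allocation has utility vector $z\in K$.
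By symmetry, we may assume that agent $2$ does not receive $h$.
Fairness then gives $t_2\ge t_3$, so $t_3\le1/2$.
Exchange the coordinates of agent $1$ and the recipient of $h$ in $z$.
The resulting vector lies in $K$ and is at most $y'+(\epsilon,\dots,\epsilon)$ in each coordinate.
Letting $\epsilon\to0$ yields $y'\in K$, which proves \eqref{eq:claim}.

Let $T_0$ be the smallest number with $(T_0,0,\dots,0)\in K$, and suppose for contradiction that $T_0>0$.
For small $\epsilon>0$, let every agent value an indivisible good at $T_0-\epsilon$ and $D$ at $\epsilon$.
The vector $(T_0,0,\dots,0)$ is attainable, and a fair allocation gives at most half of $D$ to the recipient of the indivisible good.
Hence, $(M,\epsilon,\dots,\epsilon)\in K$ for $M:=T_0-\epsilon/2$.
By \eqref{eq:claim} and the choice of $T_0$, the set $K_M$ contains only positive vectors, and its minimum product satisfies $P\le M\epsilon^{n-1}<(M/2)^n$.
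Lemma~\ref{lem:fill} implies that $(P^{1/n},\dots,P^{1/n})\in K$.
As $\epsilon\to0$, this vector tends to the origin, contradicting $T_0>0$.
\end{proof}

We can now characterize MNW on normalized profiles.

\begin{theorem} \label{thm:four}
Fix $n\ge4$ and $k\ge1$. For a welfare function $f$ that is strictly increasing on $(0,\infty)^n$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item In every positive-admitting normalized profile, every $f$-optimal allocation is EF1.
\item In every positive-admitting normalized profile, some $f$-optimal allocation is EF$k$.
\item For all $x,y\in[0,\infty)^n$ with $\Pi(x)>\Pi(y)$, we have $f(x)>f(y)$.
\end{enumerate}
\end{theorem}

Statement (c) means that on positive-admitting profiles, normalized or not, $f$ can do no more than break ties between MNW allocations.
If $f$ is also continuous on $(0,\infty)^n$, then (c) makes it a strictly increasing function of $\Pi$ there, which is the form obtained by \citet{YuenSu23}.

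\begin{proof}[Proof of Theorem~\ref{thm:four}]
Clearly, (a) implies (b).
Under (c), every $f$-optimal allocation maximizes Nash welfare, so (c) implies (a).

Assume (b), and let $\Pi(x)>\Pi(y)$; in particular, $x$ is positive.
Choose $\lambda\in(0,1)$ with $\Pi(\lambda x)>\Pi(y)$.
Let $K$ be the closure of $\{z:f(z)\ge f(y)\}$, which is stable by Lemma~\ref{lem:stable}.
We claim that $\lambda x\in K$.
If $K$ contains a vector with a zero coordinate, this follows from Lemma~\ref{lem:zero}.
Otherwise, choose $M$ with $x,y\in(0,M/2)^n$.
Since $y\in K_M$, we have $P\le\Pi(y)<\Pi(\lambda x)<(M/2)^n$.
By Lemma~\ref{lem:fill}, $K$ contains the multiple of $x$ with product $P$, and hence also the larger vector $\lambda x$.

Consequently, there is a vector $z$ with $f(z)\ge f(y)$ that is so close to $\lambda x$ that $0<z_i<x_i$ for all $i$.
It follows that $f(x)>f(z)\ge f(y)$, which establishes (c).
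\end{proof}

\subsection{Three Agents, or a Fixed Total}

Both of our constructions follow MNW unless the maximum Nash welfare is tiny compared to the total, in which case they may switch to another objective.
We prepare them with three lemmas.
The first refines the exchange argument of \citet{CaragiannisKuMo19} by bounding the part of the envious agent's gain that is needed.

\begin{lemma} \label{lem:good}
Let $A$ be an allocation of a unit profile with positive utility vector $y$, and suppose that $i$ strongly envies $j$.
Then there exist $g\in A_j$ and $\lambda>1$ such that
\[
u_i(A_i\cup\{g\})\ge\lambda y_i,\qquad u_j(A_j\setminus\{g\})>y_j/\lambda,\qquad \lambda y_i\le\min\{3y_i,\,2/3\}.
\]
\end{lemma}

\begin{proof}
Let $g^*$ be a good in $A_j$ that $i$ values most.
Let $\alpha>0$ be the smaller of $2y_i$ and $\max_{g\in A_j\setminus\{g^*\}}u_i(g)$, and define an additive function $v$ by $v(g):=\min\{u_i(g),\alpha\}$.
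On $A_j\setminus\{g^*\}$, either $v$ agrees with $u_i$ or some good has $v(g)=2y_i$.
In both cases $v(A_j\setminus\{g^*\})>y_i$, so $v(A_j)>y_i+\alpha$.
We also have $v(A_j)\ge2\alpha$ and $y_i+v(A_j)\le1$.
Thus $2y_i+\alpha<1$ and $y_i+2\alpha\le1$, which together give $y_i+\alpha<2/3$.

Among the goods $g\in A_j$ with $v(g)>0$, choose one that minimizes $u_j(g)/v(g)$, and let $\lambda:=1+v(g)/y_i$.
Then
\[
\frac{u_j(g)}{y_j}\le\frac{v(g)}{v(A_j)}<\frac{v(g)}{y_i+v(g)}=1-\frac1\lambda,
\]
which proves the second inequality.
The other two hold because $\lambda y_i=y_i+v(g)$ and $v(g)=\min\{u_i(g),\alpha\}$.
\end{proof}

Call a function $F:[0,\infty)^n\to[0,\infty)$ \emph{regular} if it is positive exactly on $(0,\infty)^n$ and there are constants $0<\sigma\le R$ with the following property: multiplying one coordinate of a positive vector by $\lambda\ge1$ multiplies $F$ by a factor in $[\lambda^\sigma,\lambda^R]$.
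In a positive-admitting unit profile, an $F$-optimal allocation has a positive utility vector.
It also has no envy cycle, since passing bundles along such a cycle would increase $F$.
In particular, some agent envies nobody and has utility at least $1/n$.

We will also use a standard fact about two agents who alternately pick their favorite remaining good from a set.
The first agent obtains at least half of her value for the set, and the second obtains at least half of her value for what remains after the first pick.

\begin{lemma} \label{lem:poor}
Fix $n\ge3$, a regular function $F$, and $\gamma\in(0,1/n)$.
There exists $\delta\in(0,\gamma)$ with the following property.
Let $A$ be an $F$-optimal allocation of a positive-admitting unit profile, with utility vector $y$.
If $\min_\ell y_\ell\le\delta$ and $i$ strongly envies $j$, then
\begin{enumerate}[label=(\roman*)]
\item $y_i\le\gamma$ and $y_j\le\gamma$; or
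\item some agent $p\ne j$ has $y_p\ge(1-n\gamma)/(n-2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\beta\in(0,1)$ by $(1-\beta)^R\,2^\sigma=1$, let $\mu:=\min\{\beta,\gamma\}/2$, and choose $\delta\in(0,\gamma)$ with $\mu^{nR}\delta^{-\sigma}>1$.
Let $w$ be an agent with $y_w\le\delta$.
By regularity and the optimality of $A$,
\begin{align} \label{eq:noimprove}
\text{no allocation gives at least $\mu$ to agent $w$ and at least $\mu y_\ell$ to every agent $\ell\ne w$.}
\end{align}
Moreover,
\begin{align} \label{eq:split}
u_j(A_j\setminus\{g\})>\beta y_j\quad\text{for every }g\in A_j.
\end{align}
Otherwise, handing $A_j\setminus\{g\}$ to agent $i$ would more than double her utility and leave $j$ with at least $(1-\beta)y_j$, thereby increasing $F$.

For distinct agents $p$ and $q$, draw an arc $p\to q$ if $u_p(A_q)\ge\gamma$.
Let $C$ be the set of agents reachable from $w$ using at least one arc.
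Agent $w$ values some bundle at $1/n$ or more, and this bundle is not her own, so $C\ne\emptyset$.

We claim that $w,j\notin C$.
If $w\in C$, then passing bundles along a cycle through $w$ gives at least $\gamma$ to every agent on the cycle, contradicting \eqref{eq:noimprove}.
If $j\ne w$ and $j\in C$, take a simple path $w=p_0\to p_1\to\dots\to p_t=j$.
Give $A_{p_{e+1}}$ to $p_e$ for $0\le e\le t-2$, and let $p_{t-1}$ and $j$ alternately pick goods from $A_j$, with $p_{t-1}$ going first.
Each of $p_0,\dots,p_{t-1}$ obtains at least $\gamma/2$, and $j$ obtains at least $\beta y_j/2$ by \eqref{eq:split}.
This again contradicts \eqref{eq:noimprove}.

Suppose that (i) fails.
If $j\ne w$, then $|C|\le n-2$ by the claim.
If $j=w$, then $y_i>\gamma$, so $i\to j$ is an arc; thus $i\notin C$, and again $|C|\le n-2$.
As there is no envy cycle, some $p\in C$ envies nobody in $C$.
She values the bundle of each agent outside $C$ at less than $\gamma$, so $1\le|C|\,y_p+n\gamma$.
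This yields (ii).
\end{proof}

Call a regular function $F$ \emph{safe} if there is a \emph{threshold} $\delta>0$ such that, in every positive-admitting unit profile, every $F$-optimal allocation that gives some agent utility at most $\delta$ is EF1.
The next lemma combines a sequence of safe functions into a single rule.
For $L>1$ and small $s>0$, let $\nu:=(1-s)/(n-1)$, and define the $n$-dimensional vectors
\[
X:=(Ls,\nu,\dots,\nu),\qquad Y:=(s,\nu,\dots,\nu,1-Ls).
\]

\begin{lemma} \label{lem:glue}
Fix $n\ge3$. Let $H,B:[0,\infty)^n\to[0,\infty)$ be symmetric, continuous on $(0,\infty)^n$, and at most $1$ on $[0,1]^n$. Suppose that:
\begin{enumerate}[label=(\arabic*)]
\item For every integer $r\ge3$, the function $F_r:=H\cdot B^{1/r}$ is regular and safe.
\item For every fixed $L>1$, as $s\to0$, both $B(X)$ and $B(Y)$ are $\Theta(s)$, and $\lim H(Y)>\lim H(X)>0$.
\end{enumerate}
Choose a threshold $\delta_r\le1/r$ for each $F_r$, and let
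\[
f:=\max\Big\{\NW,\ \sup_{r\ge3}\delta_rF_r\Big\}.
\]
Then $f$ is a symmetric welfare function that is continuous and strictly increasing on $(0,\infty)^n$, guarantees EF1 on unit profiles, and is far from MNW.
\end{lemma}

\begin{proof}
On a compact subset of $(0,\infty)^n$, the function $\NW$ is bounded away from zero while $\delta_rF_r\to0$ uniformly.
On such a set, $f$ is therefore the maximum of finitely many of its terms.
Hence, $f$ is positive, continuous, and strictly increasing on $(0,\infty)^n$.
It is zero elsewhere, so it is a welfare function, and it is clearly symmetric.

Let $A$ be an $f$-optimal allocation of a positive-admitting unit profile, and let $y$ be its utility vector, which is positive.
If $f(y)=\NW(y)$, then $A$ maximizes Nash welfare because $f\ge\NW$, so $A$ is EF1.
Otherwise, $f(y)=\delta_rF_r(y)$ for some $r$, and $A$ is $F_r$-optimal for the same reason.
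In this case,
\[
\min_\ell y_\ell\le\NW(y)\le f(y)=\delta_rF_r(y)\le\delta_r,
\]
so $A$ is EF1 because $F_r$ is safe.

It remains to show that $f$ is far from MNW.
Fix $L>1$, and consider a unit profile with goods $g_1,\dots,g_n$ such that
\begin{itemize}
\item agent $1$ values $g_1$ at $1-Ls$, $g_n$ at $Ls$, and every other good at $0$;
\item each remaining agent values $g_n$ at $s$ and every other good at $\nu$.
\end{itemize}
Up to the order of coordinates, the attainable positive utility vectors are exactly $X$ and $Y$, and $\Pi(Y)/\Pi(X)=(1-Ls)/(L\nu)\le(n-1)/L$.
By (2), there are $r_0>n$ and $s_0>0$ such that $F_r(Y)>F_r(X)$ for all $r\ge r_0$ and $s\le s_0$.
Furthermore, $F_{r_0}(Y)=\Theta(s^{1/r_0})$, whereas $\NW(X)$ and $F_r(X)$ for $r<r_0$ are all $o(s^{1/r_0})$.
For small $s$, every term in the definition of $f(X)$ is thus less than $f(Y)$.
Since $f(X)$ equals one of these terms, $f(X)<f(Y)$.
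Every $f$-optimal allocation therefore has at most $((n-1)/L)^{1/n}$ times the maximum Nash welfare, and $L$ can be arbitrarily large.
\end{proof}

We are ready to show that Theorem~\ref{thm:four} fails for three agents.

\begin{theorem} \label{thm:three}
For $n=3$, there is a symmetric and homogeneous welfare function, continuous and strictly increasing on $(0,\infty)^3$, that guarantees EF1 on all normalized profiles and is far from MNW.
\end{theorem}

The functions $F_r$ below favor the richest agent heavily.
They also discount the utility of any agent who comes close to her, which is what rules out strong envy toward the richest agent when two agents are nearly tied.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For $t\in[0,1]$, let $\kappa(t):=\min\{t,\ 0.7\,t^{1/10}\}$.
Note that $\kappa(t)\le0.7$, that $\kappa(t)/t$ is non-increasing, and that $\kappa(t)=t$ for $t\le0.67$ since $0.67^9<0.7^{10}$.
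For a vector $y$ with sorted coordinates $a\le b\le c$, define
\[
H(y):=c,\qquad B(y):=\kappa(a/c)\,\kappa(b/c),
\]
where $B(y):=0$ if $c=0$.
We verify the hypotheses of Lemma~\ref{lem:glue}.
This suffices, because the resulting function $f$ is homogeneous, so its EF1 guarantee extends from unit profiles to all normalized profiles.

Condition (2) holds with $H(X)\to1/2$ and $H(Y)\to1$.
For (1), fix $r\ge3$.
As a function of the logarithm of one coordinate, $\log F_r$ is continuous and piecewise linear.
Its slope lies in $[1-2/r,1]$ when this coordinate is the largest, and in $[1/(10r),1/r]$ otherwise.
Hence, $F_r$ is regular.

To prove safety, choose $\gamma\in(0,0.001]$ with $(1-3\gamma)^r>14/15$, and let $\delta$ be given by Lemma~\ref{lem:poor}.
Let $A$ be an $F_r$-optimal allocation of a positive-admitting unit profile whose utility vector $y$ satisfies $\min_\ell y_\ell\le\delta$.
Suppose that $i$ strongly envies $j$, and let $p$ be the third agent.
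Since $i$ is envious, $y_i<1/2$.
Lemma~\ref{lem:poor} then shows that $y_i,y_j\le\gamma$ or $y_p\ge1-3\gamma$.
We list coordinates in the order $i,j,p$, and consider two cases.

\medskip\noindent
\emph{Case 1: either $y_i,y_j\le\gamma$, or $y_p\ge\max\{1-3\gamma,\,y_j\}$.}
Take $g$ and $\lambda$ from Lemma~\ref{lem:good}.
In the former situation, $y_p\ge1/3$ and $\lambda y_i\le3\gamma$.
In the latter, $y_p\ge0.997$ and $\lambda y_i\le2/3$.
Either way, $y_j\le y_p$ and $\lambda y_i\le0.67\,y_p$.
Therefore,
\[
F_r(\lambda y_i,\,y_j/\lambda,\,y_p)^r
=y_p^r\cdot\frac{\lambda y_i}{y_p}\cdot\kappa\Big(\frac{y_j}{\lambda y_p}\Big)
\ge y_p^r\cdot\frac{y_i}{y_p}\cdot\kappa\Big(\frac{y_j}{y_p}\Big)
=F_r(y)^r.
\]
After $g$ is moved from $j$ to $i$, agent $i$ has at least $\lambda y_i$ and agent $j$ has more than $y_j/\lambda$.
So this move strictly increases $F_r$, a contradiction.

\medskip\noindent
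\emph{Case 2: $y_j>y_p\ge1-3\gamma$.}
Here the agent with utility at most $\delta$ must be $i$, and
\[
F_r(y)^r=y_j^r\cdot\frac{y_i}{y_j}\cdot\kappa\Big(\frac{y_p}{y_j}\Big)\le0.7\,y_i.
\]
Let $j$ and $i$ alternately pick goods from $A_j$, with $j$ going first and $i$ also keeping $A_i$.
Agent $j$ obtains at least $y_j/2\ge y_p/2$, and by strong envy, agent $i$ gains at least $y_i/2$.
The new value of $F_r^r$ is thus at least
\[
F_r(3y_i/2,\,y_p/2,\,y_p)^r=y_p^r\cdot\frac{3y_i}{2y_p}\cdot\frac12>\frac34\cdot\frac{14}{15}\,y_i=0.7\,y_i,
\]
again a contradiction.

\medskip
Hence, $A$ is EF1, and $F_r$ is safe.
\end{proof}

For homogeneous welfare functions, the value of the total is irrelevant, so Theorem~\ref{thm:four} holds for them even if (a) and (b) refer only to unit profiles.
Our last result shows that without homogeneity, unit profiles do not suffice however many agents there are.

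\begin{theorem} \label{thm:unit}
For every $n\ge3$, there is a symmetric welfare function, continuous and strictly increasing on $(0,\infty)^n$, that guarantees EF1 on unit profiles and is far from MNW.
\end{theorem}

\begin{proof}
Let $\theta:=2/(2n-3)$, so that $1/(n-1)<\theta<1/(n-2)$.
We apply Lemma~\ref{lem:glue} with
\[
H(y):=\min\Big\{\theta,\ \max_\ell y_\ell\Big\},\qquad B(y):=\Pi(y).
\]
Condition (2) holds with $H(X)\to1/(n-1)$ and $H(Y)\to\theta$, and each $F_r$ is regular with $\sigma=1/r$ and $R=1+1/r$.

To see that $F_r$ is safe, choose $\gamma\in(0,1/n)$ with $(1-n\gamma)/(n-2)\ge\theta$, and let $\delta$ be given by Lemma~\ref{lem:poor}.
Consider an $F_r$-optimal allocation of a positive-admitting unit profile that gives some agent utility at most $\delta$, and suppose that $i$ strongly envies $j$.
By Lemma~\ref{lem:good}, moving some good from $j$ to $i$ strictly increases $B$, and only agent $j$ can lose from this move.
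In case (i) of Lemma~\ref{lem:poor}, $j$ does not have the largest utility, which is at least $1/n$.
In case (ii), some agent other than $j$ has utility at least $\theta$.
In neither case does the move decrease $H$.
It therefore strictly increases $F_r$, and this contradiction completes the proof.
\end{proof}

\end{document}
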